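# Sufficiency of the maximum principle on all horizons is undecidable for delayed state-linear problems with quartic costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the sufficient optimality condition of Lemos-Paião, Silva and Torres, for delayed state-linear problems with free endpoint, can be extended. For an autonomous $C^1$ state cost, we find the exact horizon up to which the condition holds for all state-linear systems and all additively separable control costs. We also find the exact horizon for autonomous, smooth, superlinear control costs with a twist coupling, when the system is affine in the control. In particular, the published condition needs an extra hypothesis on the control cost. Our main result is that no algorithm can recognize, or even list, the costs for which the condition holds on all horizons. This is already so for one delay and positive definite quartic forms, with either nine state variables or nine control variables. An explicit example shows both the gain and the failure.

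## 1. Introduction

In a control problem with delays, the maximum principle produces candidates for optimality, and a further argument is needed to accept one of them. The usual argument is convexity. For non-delayed problems it goes back to Mangasarian [11] and, when the system is linear in the state, to Lee and Markus [8]. Kharatishvili and Tadumadze obtain sufficient conditions for quasi-linear delayed problems in [7].

In [9], Lemos-Paião, Silva and Torres consider a state-linear system with a state delay $r$ and a control delay $s$ that are commensurable; see also their survey [10]. They remove the delays by the method of Guinn [6] and of Göllmann, Kern and Maurer [4]. Their Theorem 4.2 states that every extremal is optimal if the state cost $f^0$ is jointly convex in $x(t)$ and $x(t-r)$. The control cost $g^0$ is only required to be continuous. For an autonomous cost these hypotheses involve neither the system nor the horizon, and for a polynomial cost they can be checked by an algorithm. We ask what the weakest hypotheses of this kind are.

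In [3], Boccia and Vinter point out that, with delayed controls, the pointwise maximality condition is weaker than the integral one. Their subject is necessary conditions, but the distinction also matters here. The proof in [9] derives the pointwise condition from the maximality condition of the non-delayed problem, whereas sufficiency needs the opposite implication. We show that [9, Theorem 4.2] is false without a further hypothesis on $g^0$. The example solved in [9] is not affected.

Removing a delay turns a running cost $f$ into the sums
$$f(\xi_1,\xi_0)+f(\xi_2,\xi_1)+\dots+f(\xi_N,\xi_{N-1}),$$
which can be convex although $f$ is not. Griewank and Toint [5] study when the terms of such sums can be made locally convex by shifting quadratic terms between them. For quadratic $f$, convexity of all the sums is a dissipativity property in the sense of Willems [17]. Neither work addresses algorithms for nonquadratic $f$ and unbounded $N$.

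The closest lower bound known to us is that of Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1]. They prove that deciding convexity of a quartic form is NP-hard when the number of variables is part of the input. Their problem is nevertheless decidable, by Tarski's theorem [16]. In ours, $f$ has a fixed number of variables and the question is undecidable. Undecidability is known for boundedness of matrix products [2], and it was recently proved for recognizing volume polynomials [18]. These works do not concern convexity of a cost or optimality of extremals.

In the present paper, we attach to $f$ an index $\nu(f)$, the largest $N$ for which the sum above is convex. Theorems 4.1 and 4.2 show that, under the hypotheses stated there, this index gives the exact horizon of sufficiency, with no commensurability assumption. Theorem 4.1 is a routine convexity argument. To our knowledge, its converse and our main result, Theorem 4.3, are new.

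Theorem 4.3 constructs quartic forms on $\mathbb R^9\times\mathbb R^9$ whose index is one less than the length of the shortest solution of a given Post correspondence problem. Thus there is no best verifiable version of the theorem of [9]: every horizon-independent hypothesis that can be certified by a finite computation omits infinitely many costs for which the conclusion holds.

The construction borrows three devices: the encoding of words by $3\times3$ matrices [13], digit expansions with gaps [15], and the passage from biquadratic forms to Hessians in [1]. The new step is a biquadratic form whose sums detect a solution of any length with one fixed penalty weight. This is needed because convexity must be tested at all real points, including those that follow a computation only approximately.

Section 2 recalls the undecidability result that we use. Section 3 defines the control problem and the index. The results are proved in Section 4, an example is worked out in Section 5, and Section 6 concludes.

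## 2. The Post correspondence problem

A *word* is a finite, possibly empty, string of the digits 3 and 7. An *instance* $\mathcal P$ consists of five pairs of words $(U_\sigma,V_\sigma)$, $\sigma=1,\dots,5$.

**Theorem 2.1** (Neary [12]). *No algorithm decides, given five pairs of words over a two-letter alphabet, whether there are $k\ge1$ and indices $\sigma_1,\dots,\sigma_k$ such that*
$$U_{\sigma_k}\cdots U_{\sigma_1}=V_{\sigma_k}\cdots V_{\sigma_1}.\tag{1}$$

**Definition 2.2.** We denote by $k(\mathcal P)$ the least $k\geq1$ for which (1) has a solution with $\sigma_1=1$. If there is none, $k(\mathcal P)=\infty$.

**Remark 1.** No algorithm decides whether $k(\mathcal P)<\infty$, even among instances with $k(\mathcal P)\ge3$. Indeed, each of the five pairs can in turn be labelled as the first, and solutions of length at most two can be found by inspection.

**Notation.** We write $|U|$ for the length of a word and $[U]$ for the decimal fraction $0.U$, which is zero for the empty word. Thus
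$$0\le[U]\le7/9,\qquad [U'U]=[U']+10^{-|U'|}[U].$$
If $U\ne V$ and $\ell'=\min\{|U|,|V|\}$, then
$$\big|[U]-[V]\big|\ge2\cdot10^{-\ell'-1}.\tag{2}$$
To see this, pad both words with zeros. They first differ at a position $i\le\ell'+1$. The digits there differ by at least 3, and the later digits change the difference by at most $\frac79 10^{-i}$.

## 3. Delayed state-linear optimal control problem

Let $a<b$, $r,s>0$, $f^0\in C^1(\mathbb R^{2n})$, $g^0\in C(\mathbb R^{2m})$ and $\Omega\subseteq\mathbb R^m$. We consider the problem of [9] with autonomous costs:
$$\min\ C[u]=\int_a^b f^0(x(t),x(t-r))+g^0(u(t),u(t-s))\,dt$$
subject to
$$\dot x(t)=A(t)x(t)+A_D(t)x(t-r)+g(t,u(t))+g_D(t,u(t-s)),$$
with $x=\varphi$ on $[a-r,a]$ and $u=\psi$ on $[a-s,a[$. The functions $A,A_D,g,g_D$ are continuous and $\varphi$ is Lipschitz. The controls and $\psi$ are bounded, measurable and $\Omega$-valued. The endpoint $x(b)$ is free. Gradients are row vectors, $\partial_i$ refers to the $i$th vector argument, and $\chi$ denotes an indicator function.

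Given an admissible pair $(x^*,u^*)$, put
$$\omega(t)=\partial_1f^0(x^*(t),x^*(t-r))+\partial_2f^0(x^*(t+r),x^*(t))\chi_{[a,b-r]}(t).$$
Its *adjoint function* is the solution of
$$\dot\eta(t)=\omega(t)-\eta(t)A(t)-\eta(t+r)A_D(t+r)\chi_{[a,b-r]}(t),\qquad\eta(b)=0.$$
We also set
$$h(t,u)=-\eta(t)g(t,u)-\eta(t+s)g_D(t+s,u)\chi_{[a,b-s]}(t).$$

**Definition 3.1.** The pair $(x^*,u^*)$ is an *extremal* if, for almost all $t\in[a,b]$, the value $u^*(t)$ minimizes over $\Omega$ the function
$$u\mapsto g^0(u,u^*(t-s))+g^0(u^*(t+s),u)\chi_{[a,b-s]}(t)+h(t,u).\tag{3}$$

This is the maximality condition of [9], with the sign changed and the terms independent of $u$ removed. In [9] it is also required that $\eta\not\equiv0$. All our non-optimal extremals satisfy this requirement, so the results hold with either convention.

**Definition 3.2.** For $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ and $\xi=(\xi_1,\dots,\xi_N)$, let
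$$S_Nf(\xi_0;\xi)=\sum_{i=1}^Nf(\xi_i,\xi_{i-1}).$$
We call $f$ *$N$-convex* if $S_Nf(\xi_0;\cdot)$ is convex for every $\xi_0$. Every function is $0$-convex. The *index* $\nu(f)\in\{0,1,\dots,\infty\}$ is the supremum of the $N$ for which $f$ is $N$-convex.

Fixing $\xi_1$ shows that $N$-convexity implies $(N-1)$-convexity. A jointly convex function has infinite index.

For a delay $\delta\in\{r,s\}$ and $\tau\in\,]a,a+\delta[$, put $t_i=\tau+(i-1)\delta$. Let $N(\tau)$ be the number of $i\ge1$ with $t_i<b$. Then
$$\int_a^bf(x(t),x(t-\delta))\,dt=\int_a^{a+\delta}S_{N(\tau)}f\big(x(t_0);x(t_1),\dots,x(t_{N(\tau)})\big)\,d\tau.\tag{4}$$
If $N=\lceil(b-a)/\delta\rceil$, then $N(\tau)=N$ on the nonempty interval
$$I=\,]a,\ b-(N-1)\delta[\,,$$
and $N(\tau)=N-1$ elsewhere.

Let $J(x)=\int_a^bf^0(x(t),x(t-r))\,dt$. If $\zeta$ vanishes on $[a-r,a]$, the derivative of $J$ at $x^*$ in the direction $\zeta$ is $\int_a^b\omega\zeta\,dt$. We put
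$$D(x^*,\zeta)=J(x^*+\zeta)-J(x^*)-\int_a^b\omega\zeta\,dt.$$
Finally, taking $\delta=s$, we represent a control $u$ by $\theta(\tau)=(u(t_1),\dots,u(t_{N(\tau)}))$ and define
$$\Phi_\tau(\theta)=S_{N(\tau)}g^0(\psi(\tau-s);\theta)+\sum_{i=1}^{N(\tau)}h(t_i,\theta_i),\qquad\theta\in\Omega^{N(\tau)}.$$
A *blockwise minimizer* is a point at which a function cannot be decreased by changing only one $\theta_i$.

**Lemma 3.3.** *For any two admissible pairs,*
$$C[u]-C[u^*]=D(x^*,x-x^*)+\int_a^{a+s}\big[\Phi_\tau(\theta(\tau))-\Phi_\tau(\theta^*(\tau))\big]\,d\tau.\tag{5}$$
*The pair $(x^*,u^*)$ is an extremal if and only if $\theta^*(\tau)$ is a blockwise minimizer of $\Phi_\tau$ for almost all $\tau$.*

*Proof.* Let $\zeta=x-x^*$. Since $\zeta(a)=0$ and $\eta(b)=0$, we have $\int_a^b(\dot\eta\zeta+\eta\dot\zeta)\,dt=0$. Substitute the two differential equations and shift time in the delayed terms. The terms containing $A$ and $A_D$ cancel, which leaves
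$$\int_a^b\omega\zeta\,dt=\int_a^b\big[h(t,u(t))-h(t,u^*(t))\big]\,dt.$$
Together with (4), this gives (5). The terms of $\Phi_\tau$ that contain $\theta_i$ are those of (3) at $t=t_i$, which proves the second statement. ∎

## 4. Main results

We begin with a corrected and extended form of the condition of [9].

**Theorem 4.1.** *Suppose that $b-a\le\nu(f^0)\,r$ and that one of the following holds:*

1. *$g^0$ is separable, that is, $g^0(u,v)=g_1(u)+g_2(v)$ on $\Omega\times\Omega$;*
2. *$\Omega$ is convex, $g$ and $g_D$ are affine in the control, $g^0$ is $C^1$, and $b-a\le\max\{1,\nu(g^0)\}\,s$.*

*Then every extremal is optimal.*

*Proof.* By (4), $J$ is convex on the functions that equal $\varphi$ on $[a-r,a]$. Hence $D\ge0$ in (5). It remains to show that a blockwise minimizer $\theta^*$ of $\Phi_\tau$ is a minimizer.

In the first case, $\Phi_\tau$ is a sum of functions of one block each. In the second case, either there is at most one block or $\Phi_\tau$ is convex and differentiable. For a convex $\Phi_\tau$ we argue as in team decision theory [14]. Adding the first-order inequalities of the blocks gives $\nabla\Phi_\tau(\theta^*)(\theta-\theta^*)\ge0$ on $\Omega^{N(\tau)}$, so $\theta^*$ is a minimizer. ∎

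A $C^2$ function $g^0$ satisfies the *twist condition* if its mixed Hessian $\partial_1\partial_2g^0$ is everywhere invertible and the maps $\partial_2g^0(\cdot,v)$ and $\partial_1g^0(u,\cdot)$ are injective for all $u,v$. This condition is familiar from optimal transport. For $m=1$ it says that the mixed derivative never vanishes. We call $g^0$ *superlinear* if $S_Ng^0(\theta_0;\theta)/|\theta|\to\infty$ as $|\theta|\to\infty$, for all $N\geq1$ and $\theta_0$.

**Theorem 4.2.** *In each of the following cases there is a problem of the stated form, with constant initial functions, that has a non-optimal extremal with $\eta\not\equiv0$.*

1. *The cost $f^0$ is given and $b-a>\nu(f^0)\,r$. The problem has $\Omega=\mathbb R^n$, $g^0=|u|^2$ and $\dot x=\kappa u+c(t)$ with $\kappa>0$. If $f^0$ is a quartic form, one can take $\kappa=1$.*
2. *The cost $g^0$ is given, $C^2$ and superlinear, and $b-a>\max\{1,\nu(g^0)\}\,s$. Either $\nu(g^0)\ge2$ or the twist condition holds. The problem has $\Omega=\mathbb R^m$, $n=1$, $f^0=x$ and $\dot x=B(t)u$.*
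3. *A compact set $\Omega$ and a cost $g^0$ that is not separable on it are given, and $b-a>s$. The problem has $n=1$, $f^0=x$ and $\dot x=g(t,u)$.*

*Proof.* **Case 1.** Let $N=\lceil(b-a)/r\rceil$. For some $\xi_0$, the function $F=S_Nf^0(\xi_0;\cdot)$ is not convex. We claim that there are $\xi$ and $\tilde\xi$ with
$$F(\xi+\tilde\xi)-F(\xi)-\nabla F(\xi)\tilde\xi<0,\qquad\nabla F(\xi)\tilde\xi\ne0.$$
Indeed, the restriction $\phi$ of $F$ to some line has $\phi'(\lambda_1)>\phi'(\lambda_2)$ with $\lambda_1<\lambda_2$. Choose a nonzero number strictly between these two values, and let $\lambda_0$ be the last point of $[\lambda_1,\lambda_2]$ at which $\phi'$ equals it. Then take $\xi$ and $\xi+\tilde\xi$ to be the points with parameters $\lambda_0$ and $\lambda_2$.

For $\tau\in I$ and $1\le i\le N$, set $x^*(t_i)=\xi_i$ and $\zeta(t_i)=\tilde\xi_i$. Elsewhere on $[a-r,b]$, set $x^*=\xi_0$ and $\zeta=0$. By (4),
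$$D(x^*,\zeta)<0,\qquad\int_a^b\omega\zeta\,dt\ne0.$$
Approximate $x^*$ and $\zeta$, boundedly and almost everywhere, by smooth functions with the same values on $[a-r,a]$. By dominated convergence, we may assume that $x^*$ and $\zeta$ are smooth and still have these two properties.

Now define
$$\eta(t)=-\int_t^b\omega(t')\,dt',\qquad u^*=\frac\kappa2\eta^\top,\qquad c=\dot x^*-\kappa u^*,$$
and take $\varphi=\xi_0$, $\psi=0$. Then $c$ is continuous, $(x^*,u^*)$ is an extremal, and $\eta\not\equiv0$. The control $u=u^*+\dot\zeta/\kappa$ has response $x^*+\zeta$, and (5) gives
$$C[u]-C[u^*]=D(x^*,\zeta)+\kappa^{-2}\int_a^b|\dot\zeta|^2\,dt.\tag{6}$$
This is negative for large $\kappa$. If $f^0$ is a quartic form, keep $\kappa=1$ and multiply $x^*$, $\zeta$ and $\varphi$ by a large number $\Lambda$. The two terms in (6) are then multiplied by $\Lambda^4$ and $\Lambda^2$, respectively.

**Cases 2 and 3.** Let $N=\lceil(b-a)/s\rceil\ge2$. We first find $\theta_0\in\Omega$ and continuous functions $h_i$, linear in Case 2, such that
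$$\Phi(\theta)=G(\theta)+\sum_{i=1}^Nh_i(\theta_i),\qquad G=S_Ng^0(\theta_0;\cdot),$$
has a blockwise minimizer $\theta^*$ on $\Omega^N$ that is not a minimizer. Write $\theta[i,u]$ for the point $\theta$ with its $i$th block replaced by $u$.

(a) In Case 2, choose $\theta_0$ such that $G$ is not convex. Let $\mathcal B$ be the set of points $\theta$ that are blockwise minimizers of
$$\theta'\mapsto G(\theta')-\nabla G(\theta)\theta',$$
and let $\mathcal G\subseteq\mathcal B$ be the set of those that are minimizers. The set $\mathcal G$ is closed. It is nonempty because $G$ attains its minimum, and it is not the whole space because $G$ is not convex. It suffices to find $\theta^*\in\mathcal B\setminus\mathcal G$, since we can then take $h_i(u)=-\partial_iG(\theta^*)u$.

If $\nu(g^0)\ge2$, then $G$ is convex in each block, so $\mathcal B$ is the whole space and we are done.

Under the twist condition, we show that $\mathcal G$ lies in the interior of $\mathcal B$. By connectedness of $\mathbb R^{Nm}$, this rules out $\mathcal B=\mathcal G$. Fix $\theta\in\mathcal G$, an index $i$, and an adjacent index $j\in\{1,\dots,N\}$. Put
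$$\Gamma(u)=G(\theta[i,u])-\partial_iG(\theta)u.$$
If $u$ minimizes $\Gamma$, then $\theta[i,u]$ also minimizes $G(\theta')-\nabla G(\theta)\theta'$. Hence $\partial_jG(\theta[i,u])=\partial_jG(\theta)$, and injectivity gives $u=\theta_i$. Moreover, $\nabla^2G(\theta)$ is positive semidefinite, so a null vector of its $(i,i)$ block is a null vector of its $(j,i)$ block. The latter is invertible. Thus $\nabla^2\Gamma(\theta_i)$ is positive definite.

Let $\theta^{(l)}\to\theta$, and define $\Gamma_l$ in the same way from $\theta^{(l)}$. By superlinearity, the functions $\Gamma_l$ have minimizers $u_l$, and these are bounded. Every limit point minimizes $\Gamma$, so $u_l\to\theta_i$. For large $l$, the function $\Gamma_l$ is strictly convex on a fixed ball about $\theta_i$, and this ball contains its critical points $u_l$ and $\theta^{(l)}_i$. They therefore coincide. As this holds for each $i$, we have $\theta^{(l)}\in\mathcal B$ for large $l$.

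(b) In Case 3, there are $u_0,u_1,v_0,v_1\in\Omega$ such that
$$\Delta=g^0(u_1,v_1)-g^0(u_1,v_0)-g^0(u_0,v_1)+g^0(u_0,v_0)\neq0.$$
Exchanging $u_0$ and $u_1$ if necessary, we have $\Delta<0$. Take any $\theta_0\in\Omega$ and put
$$\theta^*=(v_0,u_0,\dots,u_0),\qquad h_i(u)=-G(\theta^*[i,u]).$$
Changing one block of $\theta^*$ leaves $\Phi$ unchanged. Changing the first two blocks to $(v_1,u_1)$ adds $\Delta$ to it.

(c) We now build the control problem for both cases. Let $\rho:\mathbb R\to[0,1]$ be continuous, with compact support in $I$, and equal to 1 on an open interval $I'$. Take $\varphi=0$, $\psi=\theta_0$ and
$$g(t,u)=\frac1{b-t}\sum_{i=1}^N\rho(t-(i-1)s)\,h_i(u).$$
This function vanishes near $t=b$, so it is continuous. For every control, $\eta(t)=t-b$ and $D=0$. For $\tau\in I$ we have $\Phi_\tau(\theta)=G(\theta)+\rho(\tau)\sum_ih_i(\theta_i)$, and otherwise $\Phi_\tau=S_{N-1}g^0(\theta_0;\cdot)$.

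The sets of minimizers of the functions $\Phi_\tau$ are nonempty, compact and uniformly bounded. They have a closed graph over $I$ and are constant outside $I$. A measurable selection therefore defines an admissible control $\hat u$. Replace the selected minimizer by $\theta^*$ for $\tau\in I'$, and call the resulting control $u^*$. By Lemma 3.3, $u^*$ gives an extremal and $C[\hat u]<C[u^*]$. ∎

**Remark 2.** For a given $f^0$, all extremals of all problems with separable control cost are optimal if and only if $b-a\le\nu(f^0)r$. Hence the weakest horizon-independent replacement for joint convexity is $\nu(f^0)=\infty$.

To state the main result, we use a function $f$ on $\mathbb R^9\times\mathbb R^9$ either as a state cost or as a control cost, with unit delay and $\Omega=\mathbb R^9$:
$$\min\int_0^bf(x(t),x(t-1))+|u(t)|^2\,dt,\qquad\dot x=u+c(t),\quad x\in\mathbb R^9;\tag{F1}$$
$$\min\int_0^bx(t)+f(u(t),u(t-1))\,dt,\qquad\dot x=B(t)u,\quad x\in\mathbb R.\tag{F2}$$
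For either family, we call $f$ *valid on $[0,b]$* if every extremal is optimal, for all initial functions and all continuous $c$ or $B$, respectively.

**Theorem 4.3.** *There is an algorithm that constructs, from each instance $\mathcal P$, a positive definite quartic form $f_{\mathcal P}$ on $\mathbb R^9\times\mathbb R^9$ with integer coefficients such that*
$$\nu(f_{\mathcal P})=k(\mathcal P)-1.\tag{7}$$
*For each of the families (F1) and (F2), the following hold.*

1. *If $k(\mathcal P)\ge3$, then $f_{\mathcal P}$ is valid on $[0,b]$ if and only if $b\le k(\mathcal P)-1$.*
2. *The set of positive definite integer quartic forms that are valid on every horizon is not recursively enumerable. Neither is the set of those with infinite index.*
3. *There is no computable function $H$ such that every such form $f$ that fails to be valid on some horizon already fails on a horizon $b\le H(f)$.*

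*Proof.* **Step 1: a biquadratic form.** Let $\ell\ge1$ bound the lengths of the words of $\mathcal P$, and let $\lambda=8\cdot10^\ell$. For $y=(z,\alpha,\beta)\in\mathbb R^3$ and $\sigma=1,\dots,5$, define
$$T_\sigma y=\lambda\big(z,\ [U_\sigma]z+10^{-|U_\sigma|}\alpha,\ [V_\sigma]z+10^{-|V_\sigma|}\beta\big).$$
Put also $T_0=-T_1$ and $(U_0,V_0)=(U_1,V_1)$. These six matrices have integer entries. If $\alpha/z=[U]$ and $\beta/z=[V]$, the corresponding ratios for $T_\sigma y$ are $[U_\sigma U]$ and $[V_\sigma V]$.

For $p=(p_0,\dots,p_5)\in\mathbb R^6$, let $w=p_0+\dots+p_5$. With primes denoting a second copy of the variables, define
$$E(p,y;p',y')=\sum_{\sigma=0}^5p_\sigma^2\,|y'-T_\sigma y|^2+p_0^2(\alpha^2+\beta^2)+(\alpha'-\beta')^2(w'-w)^2,$$
$$R(p,y)=p_0^2z^2.$$
The vector $p$ selects a pair of words, and the index 0 marks the start of a computation. The last term of $E$ lets $w$ drop to zero at no cost only when the two encoded words agree.

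Call a sequence $(p^{(j)},y^{(j)})_{j=0}^N$ *terminated* if $p^{(N)}=0$ or $y^{(N)}=0$. Write $w_j,z_j,\alpha_j,\beta_j$ for the quantities attached to its $j$th term. For $j<N$, put
$$E_j=E(p^{(j)},y^{(j)};p^{(j+1)},y^{(j+1)}),\qquad R_j=R(p^{(j)},y^{(j)}),$$
and let
$$Q_N(p,y)=\sum_{j=0}^{N-1}\big(10^6E_j-R_j\big).$$

**Step 2: if $N=k(\mathcal P)<\infty$, some sequence with $p^{(N)}=0$ has $Q_N=-1$.** Take a solution $\sigma_1=1,\sigma_2,\dots,\sigma_N$ of (1), and relabel its first index as $\sigma_1=0$. Set $y^{(0)}=(1,0,0)$ and $p^{(N)}=0$. For $j<N$, let $p^{(j)}$ be the unit vector with index $\sigma_{j+1}$, and let $y^{(j+1)}=T_{\sigma_{j+1}}y^{(j)}$.

The first two terms of each $E_j$ vanish. So does the third, because $w_0=\dots=w_{N-1}=1$ and $\alpha_N=\beta_N$. Finally, $R_0=1$ and the other $R_j$ are zero.

**Step 3: if $1\le N<k(\mathcal P)$, every terminated sequence has $Q_N\ge0$.** Let $\varepsilon=1/500$. We claim that
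$$\varepsilon^2R_0\le\sum_{j=0}^{N-1}4^{-j}E_j.\tag{8}$$
Suppose that this fails. Then $R_0>0$. Both sides of (8) are homogeneous of degree two in $p$ and in $y$ separately, so we may assume $p^{(0)}_0=z_0=1$. It follows that
$$\sqrt{E_j}\le\varepsilon2^j,\qquad 0\le j<N.\tag{9}$$

We construct words $U^{(j)},V^{(j)}$ for $j=0,\dots,N$. They are obtained from the empty words by prefixing $j$ pairs of $\mathcal P$ in succession, starting with the first pair, and they satisfy
$$w_j\ge\tfrac12+2^{-j-2},\qquad|z_j|\ge4^j10^{\ell j},\tag{10}$$
$$\max\left\{10^{|U^{(j)}|}\Big|\frac{\alpha_j}{z_j}-[U^{(j)}]\Big|,\ 10^{|V^{(j)}|}\Big|\frac{\beta_j}{z_j}-[V^{(j)}]\Big|\right\}\le\frac{1-2^{-j-1}}{20}.\tag{11}$$

(a) *The start.* By (9), the numbers $|\alpha_0|$, $|\beta_0|$ and $|z_1+\lambda|$ are at most $\varepsilon$. For $\sigma\ge1$ we then have
$$|y^{(1)}-T_\sigma y^{(0)}|\ge|z_1-\lambda|\ge1,$$
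so $|p^{(0)}_\sigma|\le\varepsilon$. Hence $w_0\ge1-5\varepsilon\ge3/4$. Thus (10) and (11) hold for $j=0$ with the empty words.

(b) *The next pair.* Assume (10) and (11) for some $j<N$. Since $w_j\ge1/2$, some $\sigma$ has $p^{(j)}_\sigma\ge1/12$. For $j=0$ we choose $\sigma=0$. Put
$$U^{(j+1)}=U_\sigma U^{(j)},\qquad V^{(j+1)}=V_\sigma V^{(j)},\qquad d=y^{(j+1)}-T_\sigma y^{(j)}.$$
By (9), $|d|\le12\varepsilon2^j\le|z_j|$. Therefore
$$|z_{j+1}|\ge(\lambda-1)|z_j|\ge4^{j+1}10^{\ell(j+1)}.$$

(c) *The encoded words.* Let $\hat\alpha=[U_\sigma]+10^{-|U_\sigma|}\alpha_j/z_j$, which is the ratio of the second coordinate of $T_\sigma y^{(j)}$ to the first. Then
$$10^{|U^{(j+1)}|}\big|\hat\alpha-[U^{(j+1)}]\big|=10^{|U^{(j)}|}\Big|\frac{\alpha_j}{z_j}-[U^{(j)}]\Big|\le\frac{1-2^{-j-1}}{20}.$$
In particular, $|\hat\alpha|\le\frac79+\frac1{20}<1$. Writing $d=(d_1,d_2,d_3)$, we have $\alpha_{j+1}-\hat\alpha z_{j+1}=d_2-\hat\alpha d_1$. Hence
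$$10^{|U^{(j+1)}|}\Big|\frac{\alpha_{j+1}}{z_{j+1}}-\hat\alpha\Big|\le10^{\ell(j+1)}\frac{2|d|}{|z_{j+1}|}\le6\varepsilon2^{-j}\le\frac{2^{-j-2}}{20}.$$
Adding these two estimates gives the bound on $\alpha_{j+1}$ in (11). The bound on $\beta_{j+1}$ is proved in the same way.

(d) *The selector stays nonzero.* Since $j+1\le N<k(\mathcal P)$, the words $U^{(j+1)}$ and $V^{(j+1)}$ differ. Let $\ell'\le\ell(j+1)$ be the length of the shorter one. By (2) and (11),
$$|\alpha_{j+1}-\beta_{j+1}|\ge\Big(2\cdot10^{-\ell'-1}-\tfrac2{20}10^{-\ell'}\Big)|z_{j+1}|\ge\frac{4^{j+1}}{10}.$$
The last term of $E_j$ and (9) now give
$$|w_{j+1}-w_j|\le\tfrac52\varepsilon2^{-j}\le2^{-j-3}.$$
This proves (10) for $j+1$ and completes the induction.

At $j=N$, (10) gives $w_N\ne0$ and $z_N\ne0$. The sequence is then not terminated, a contradiction. So (8) holds.

Every tail of a terminated sequence is terminated. Applying (8) to the tails gives
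$$\varepsilon^2R_i\le\sum_{j=i}^{N-1}4^{i-j}E_j,\qquad 0\le i<N.$$
Summing over $i$, we obtain
$$\sum_{i<N}R_i\le\frac4{3\varepsilon^2}\sum_{j<N}E_j\le10^6\sum_{j<N}E_j,$$
that is, $Q_N\ge0$.

**Step 4: the quartic form.** We adapt the device of [1, Theorem 2.3], applying it to each term of the sum so that the constant does not depend on $N$. Put $P=(p,p')$ and $Y=(y,y')$. The form $q(P,Y)=10^6E-R$ is explicitly a finite sum
$$q(P,Y)=\sum_ic_iL_i(P,Y)^2,$$
where the $c_i$ are integers and the $L_i$ are bilinear forms with integer coefficients. Let $\|L_i\|^2$ be the sum of the squares of the coefficients of $L_i$, and let $\gamma=\sum_i|c_i|\,\|L_i\|^2$. Define
$$f_{\mathcal P}\big((p,y),(p',y')\big)=q(P,Y)+\gamma\big(|P|^4+|Y|^4\big).$$
This form has integer coefficients. It is positive definite because $|q|\le\gamma|P|^2|Y|^2$.

Substitute $(P+t\tilde P,Y+t\tilde Y)$. The coefficient of $t^2$ in $L_i^2$ is
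$$L_i(\tilde P,Y)^2+L_i(P,\tilde Y)^2+2L_i(\tilde P,Y)L_i(P,\tilde Y)+2L_i(P,Y)L_i(\tilde P,\tilde Y).$$
The coefficient of $t^2$ in $|P+t\tilde P|^4$ is at least $2|P|^2|\tilde P|^2$, and similarly for $Y$. Hence the coefficient of $t^2$ in $f_{\mathcal P}$ is at least
$$q(\tilde P,Y)+q(P,\tilde Y)+2\gamma\big(|P||\tilde P|-|Y||\tilde Y|\big)^2.\tag{12}$$
If $P=0$ and $\tilde Y=0$, the coefficient is exactly $q(\tilde P,Y)$.

In $S_Nf_{\mathcal P}(\xi_0;\xi)$, number the variables backwards, so that $\xi_{N-j}=(p^{(j)},y^{(j)})$. Since $\xi_0$ is fixed, the admissible directions $(\tilde p,\tilde y)$ are those with $\tilde p^{(N)}=0$ and $\tilde y^{(N)}=0$. By (12), half the second derivative in such a direction is at least
$$Q_N(\tilde p,y)+Q_N(p,\tilde y).$$
Both sequences here are terminated. Thus Step 3 shows that $f_{\mathcal P}$ is $N$-convex for $N<k(\mathcal P)$.

If $N=k(\mathcal P)<\infty$, let $(\tilde p,y)$ be the sequence of Step 2, and take $p=0$ and $\tilde y=0$. Half the second derivative is then $-1$. This proves (7).

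**Step 5: the consequences.** Statement 1 follows from (7) and Theorems 4.1 and 4.2. For (F1) we use the first case of each theorem. For (F2) we use the second case of each, noting that $f_{\mathcal P}$ is superlinear and has index at least 2.

Now restrict attention to instances with $k(\mathcal P)\ge3$. If either set in statement 2 were recursively enumerable, the instances with $k(\mathcal P)=\infty$ would be too. Running this enumeration in parallel with a search for a solution of (1) with $\sigma_1=1$ would contradict Remark 1.

Finally, a function $H$ as in statement 3 would give $k(\mathcal P)<H(f_{\mathcal P})+1$ whenever $k(\mathcal P)$ is finite. A bounded search would again contradict Remark 1. ∎

**Remark 3.** Consider any hypothesis on the cost that implies validity on all horizons and can be certified by a finite computation. The forms that satisfy it make up a recursively enumerable set, and this remains true after finitely many forms are added. By Theorem 4.3, the hypothesis omits infinitely many forms that are valid on all horizons.

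For (F1), one such hypothesis is that $f(x,x')-W(x)+W(x')$ be convex for some convex polynomial $W$ of unrestricted degree. It implies $\nu(f)=\infty$ by telescoping, and it can be checked degree by degree using [16].

**Remark 4.** The quantifier over horizons is essential. For a fixed $N$, Tarski's theorem decides whether a rational polynomial is $N$-convex. Only the ratio of horizon to delay enters Theorems 4.1 and 4.2, so one may instead fix the interval and ask for validity for all delays.

Degree four is the lowest at which infinite index is undecidable.

**Proposition 4.4.** *For rational polynomials $f$ of degree at most three, in any number of variables, it is decidable whether $\nu(f)=\infty$.*

*Proof.* Suppose that $f$ is 2-convex. The Hessian of $S_2f$ with respect to $(\xi_1,\xi_2)$ is affine in $(\xi_0,\xi_1,\xi_2)$ and everywhere positive semidefinite, so it is constant. Its blocks are
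$$\partial_1^2f(\xi_2,\xi_1),\qquad\partial_1\partial_2f(\xi_2,\xi_1),\qquad\partial_2^2f(\xi_2,\xi_1)+\partial_1^2f(\xi_1,\xi_0).$$
Hence $f$ has degree at most two, and we need only consider that case.

Let $f_2$ be the quadratic part of $f$. Then $\nu(f)=\infty$ means that $S_Nf_2(0;\cdot)\ge0$ for all $N$. As in [17], this holds if and only if some positive semidefinite quadratic form $W$ satisfies
$$f_2(x,x')\ge W(x)-W(x')\qquad\text{for all }x,x'.$$
One direction follows by telescoping. For the other, let
$$W_N(x)=\inf\{S_Nf_2(0;\xi):\xi_N=x\}.$$
Each $W_N$ is a positive semidefinite quadratic form. Inserting an initial zero shows that $W_{N+1}\le W_N$, and appending a term shows that $W_{N+1}(x)\le W_N(x')+f_2(x,x')$. The limit of the $W_N$ is the required form. The existence of $W$ is decidable by [16]. ∎

## 5. An illustrative example

We add a coupling term, with a parameter $\mu\in\mathbb R$, to the example of [9]:
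$$\min\ C[u]=\int_0^4x(t)+100u^2(t)+\mu\,u(t)u(t-1)\,dt,$$
$$\dot x(t)=x(t)+x(t-2)-10u(t-1).$$
Here $\Omega=\mathbb R$, $x=1$ on $[-2,0]$ and $u=0$ on $[-1,0[$. The adjoint function depends neither on $\mu$ nor on the control. As computed in [9], it is
$$\eta(t)=\begin{cases}e^{2-t}(t-e^2-1),&t\in[0,2],\\ 1-e^{4-t},&t\in\,]2,4].\end{cases}$$
For $\tau\in\,]0,1[$, write $\eta_i=\eta(\tau+i)$. Then
$$\Phi_\tau(\theta)=100\sum_{i=1}^4\theta_i^2+\mu\sum_{i=2}^4\theta_i\theta_{i-1}+10\sum_{i=1}^3\eta_i\theta_i.$$
This function is strictly convex in each variable, so the extremals are given by its critical points. Its Hessian has eigenvalues $200+2\mu\cos(j\pi/5)$, $j=1,\dots,4$. Therefore
$$\nu(g^0)\ge4\iff|\mu|\le100(\sqrt5-1)\simeq123.6.$$
For $0<|\mu|<100(\sqrt5-1)$ there is a unique extremal. It is optimal by Theorem 4.1, although $g^0$ is neither convex nor separable.

For $\mu=200$ there is again a unique extremal, given by
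$$\big(u^*(\tau),u^*(\tau+1),u^*(\tau+2),u^*(\tau+3)\big)=\frac1{20}\big(\eta_3-\eta_1,\ -\eta_3,\ \eta_1-\eta_2,\ \eta_2-\eta_1\big).$$
It satisfies every hypothesis stated in [9, Theorem 4.2]: the data are smooth, $f^0$ is linear, the delays are commensurable and $\eta\not\equiv0$. Let $v$ take the values $1,-1,1,-1$ on the four consecutive unit intervals of $[0,4]$, with $v=0$ before time $0$. By (5),
$$C[u^*+\epsilon v]=C[u^*]+(400-600)\epsilon^2=C[u^*]-200\epsilon^2.$$
Thus $u^*$ is not even a local minimizer. The same holds if $\Omega$ is any compact interval that contains $0$ and the closure of the range of $u^*$ in its interior.

## 6. Conclusion

For autonomous costs and a free endpoint, the sufficient condition of [9] holds without commensurability when the control cost is separable. In that setting, joint convexity of the state cost can be weakened exactly to $b-a\le\nu(f^0)r$. For control-affine systems, the same index gives the exact horizon for smooth superlinear control costs that satisfy the twist condition or have index at least two.

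The best horizon-independent hypothesis on the state cost is therefore $\nu(f^0)=\infty$. It is decidable for polynomials of degree at most three, but no algorithm can list the quartic forms on $\mathbb R^9\times\mathbb R^9$ that satisfy it. We do not know the least dimension in which this happens. In particular, we leave open the case of polynomial costs with a scalar state.

## References

[1] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo and J. N. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, *Math. Program.* **137** (2013), 453–476; arXiv:1012.1908.

[2] V. D. Blondel and J. N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, *Systems Control Lett.* **41** (2000), 135–140.

[3] A. Boccia and R. B. Vinter, The maximum principle for optimal control problems with time delays, *SIAM J. Control Optim.* **55** (2017), 2905–2935; preliminary version, arXiv:1612.08393.

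[4] L. Göllmann, D. Kern and H. Maurer, Optimal control problems with delays in state and control variables subject to mixed control–state constraints, *Optimal Control Appl. Methods* **30** (2009), 341–365.

[5] A. Griewank and Ph. L. Toint, On the existence of convex decompositions of partially separable functions, *Math. Programming* **28** (1984), 25–49.

[6] T. Guinn, Reduction of delayed optimal control problems to nondelayed problems, *J. Optim. Theory Appl.* **18** (1976), 371–377.

[7] G. Kharatishvili and T. Tadumadze, The maximum principle in optimal control problems with concentrated and distributed delays in controls, *Georgian Math. J.* **2** (1995), 577–591.

[8] E. B. Lee and L. Markus, *Foundations of Optimal Control Theory*, Wiley, New York, 1967.

[9] A. P. Lemos-Paião, C. J. Silva and D. F. M. Torres, A sufficient optimality condition for delayed state-linear optimal control problems, arXiv:1901.04340 (2019).

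[10] A. P. Lemos-Paião, C. J. Silva and D. F. M. Torres, A survey on sufficient optimality conditions for delayed optimal control problems, arXiv:2004.10029 (2020).

[11] O. L. Mangasarian, Sufficient conditions for the optimal control of nonlinear systems, *SIAM J. Control* **4** (1966), 139–152.

[12] T. Neary, Undecidability in binary tag systems and the Post correspondence problem for five pairs of words, *STACS 2015*, LIPIcs **30**, 649–661.

[13] M. S. Paterson, Unsolvability in $3\times3$ matrices, *Studies in Appl. Math.* **49** (1970), 105–107.

[14] R. Radner, Team decision problems, *Ann. Math. Statist.* **33** (1962), 857–881.

[15] H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, *J. Comput. System Sci.* **50** (1995), 132–150.

[16] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed., University of California Press, 1951.

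[17] J. C. Willems, Dissipative dynamical systems, Parts I and II, *Arch. Rational Mech. Anal.* **45** (1972), 321–393.

[18] *The Heine–Shephard problem*, preprint, arXiv:2612.47584.
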